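# Weakly continuous Lipschitz functions whose weak lower Dini derivative is identically −∞

Claude

*Autonomous unpublished manuscript*

**Abstract** On an Asplund space, the Rockafellar directional derivative of a lower semicontinuous function is at most the upper epi-limit of its weak lower Dini derivatives [Correa et al., Math. Program. **116**, 57–77 (2009)]. We show that the assumption on the space cannot be dropped even for functions that are both Lipschitz and weakly continuous. We construct such functions whose weak lower Dini derivative is −∞ at every point and in every direction. They exist on every separable Banach space containing $C[0,1]$, on some separable space not containing $\ell_1$, and on some space with a boundedly complete unconditional basis. In the other direction, for a locally Lipschitz function on any Banach space, the bound is an equality if the function is weakly uniformly continuous near the point. Weak lower semicontinuity suffices for this when a fixed bound is imposed on the sequences of directions.

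**Keywords** Directional derivatives · Weak tangent cones · Mean value inequalities · Weakly continuous functions · Asplund spaces

**Mathematics Subject Classification** 49J52 · 46B20 · 46G05

## 1 Introduction

The Rockafellar directional derivative $d^\uparrow f$ has a good calculus, while the lower Dini derivative $d^-f$ is easier to compute. Ioffe [10] recovered the first from the second in finite dimensions. Using multidirectional mean value inequalities, Correa, Gajardo and Thibault [6] obtained

$$d^{\uparrow} f(\bar x;\bar v)\le \limsup_{x\to_f\bar x}\ \inf_{v\to\bar v} d^- f(x;v) \tag{1}$$

for lower semicontinuous (lsc) functions on any Banach space. For Asplund spaces they proved the sharper estimate

$$d^{\uparrow} f(\bar x;\bar v)\le \limsup_{x\to_f\bar x}\ \inf_{v\to\bar v} d_w^- f(x;v), \tag{2}$$

where the directions in $d_w^-f$ converge only weakly. In reflexive spaces (2) is an equality [6, Proposition 3].

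The geometric form of (1) is Treiman's theorem [19]. That of (2) is the inclusion

$$\liminf_{x\to_S\bar x}T_B^w(S;x)\subset T_C(S;\bar x) \tag{3}$$

for closed sets $S$. It is due to Borwein and Strójwas [4] in reflexive spaces and to Jourani [12] in Asplund spaces. Jourani and Zakaryan [13] extended it to cones associated with a bornology, under a trustworthiness assumption, and showed that the Fréchet version characterizes Asplund spaces. For the bornology of weakly compact sets, smooth norms also exist on some non-Asplund spaces, such as $L^1[0,1]$ (see [2]).

Some assumption is needed in (2). Consider $f(x)=-\max x$ on $C[0,1]$. Disjoint bumps approaching a maximum point of $x$ form a weakly null sequence along which $f$ decreases at a fixed rate, so $d_w^-f\equiv-\infty$. This is the mechanism of the rough norms of Leach and Whitfield [14]. However, this function is nowhere weakly lsc, whereas a weak derivative is most natural for functions that are compatible with the weak topology. One may therefore ask whether such compatibility can replace the Asplund property.

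We show that it cannot. Theorem 1 gives a bounded Lipschitz function on $C[0,1]$, continuous for the weak topology of the whole space, with

$$d_w^-f(x;v)=d_w^-(-f)(x;v)=-\infty\qquad\text{for all }x,v.$$

Thus (2) fails everywhere, and so does the weak mean value inequality of [6]. Inclusion (3) fails at every boundary point of the weakly closed Lipschitz epigraph of $f$. Such functions also exist on a separable space without copies of $\ell_1$, and on a space with a boundedly complete unconditional basis. Hence neither the absence of $\ell_1$, nor the Radon–Nikodým property, nor weak sequential completeness restores (2) for weakly continuous Lipschitz functions. We know of no earlier weakly continuous Lipschitz counterexample to (2).

The example has little room for improvement. By Theorem 2, it cannot be weakly uniformly continuous on any ball, and its rate of descent along normalized weakly null sequences cannot stay away from zero on any ball. In particular, uniform roughness cannot produce it. We use instead a supremum over a tree of functions of decreasing amplitude. When the optimal path in the tree is finite, its last node supplies the required directions. When it is infinite, the path itself supplies them.

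Section 2 fixes the notation and lists the facts quoted from Banach space theory. Section 3 contains the construction and its consequences for tangent cones. Section 4 treats the two cases in which equality holds in every Banach space.

## 2 Preliminaries

All Banach spaces are real, $B_X$ is the closed unit ball of $X$, and $\rightharpoonup$ denotes weak convergence. We write $x\to_f\bar x$ when $(x,f(x))\to(\bar x,f(\bar x))$, the value $x=\bar x$ being allowed. The mixed limit in (1) and (2) is

$$\limsup_{x\to_f\bar x}\ \inf_{v\to\bar v}\varphi(x;v):=\sup_{\delta>0}\ \limsup_{x\to_f\bar x}\ \inf_{\|v-\bar v\|\le\delta}\varphi(x;v).$$

**Definition 1** Let $f$ be finite at $x$. Its weak lower Dini derivative is

$$d_w^-f(x;v):=\inf_{t_k\to0^+,\ v_k\rightharpoonup v}\ \liminf_{k\to\infty}\ t_k^{-1}[f(x+t_kv_k)-f(x)].$$

Requiring $v_k\to v$ in norm gives $d^-f(x;v)$. Requiring $v_k\rightharpoonup v$ and $\|v_k-v\|\le R$ gives the truncated derivative $d^-_{w,R}f(x;v)$.

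Weakly convergent sequences are bounded, so $d_w^-f=\inf_{R>0}d^-_{w,R}f$. We use the Rockafellar derivative only for functions that are Lipschitz near $\bar x$. It is then finite and given by (see [17])

$$d^\uparrow f(\bar x;\bar v)=\limsup_{x\to\bar x,\ t\to0^+}t^{-1}[f(x+t\bar v)-f(x)]. \tag{4}$$

**Definition 2** Let $S$ be closed and $x\in S$. A vector $v$ belongs to the weak sequential Bouligand cone $T_B^w(S;x)$ if $x+t_kv_k\in S$ for some $t_k\to0^+$ and $v_k\rightharpoonup v$. It belongs to the Clarke cone $T_C(S;x)$ if, for all $x_k\to x$ in $S$ and all $t_k\to0^+$, there are $v_k\to v$ with $x_k+t_kv_k\in S$.

A set is *weakly precompact* if each sequence in it has a weakly Cauchy subsequence. A bounded sequence in $c_0$, or in $C(Q)$ with $Q$ compact, is weakly Cauchy if it converges pointwise, and weakly null if the limit is zero. We also use the following results.

- **(F1)** If $Q$ is an uncountable compact metric space, then $C(Q)$ is isomorphic to $C[0,1]$ (Milutin; see [1]).
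- **(F2)** A separable Banach space containing a copy of $C[0,1]$ contains a complemented one [16]. A separable Banach space containing a copy of $\ell_1$ has $C[0,1]$ as a quotient [15].
- **(F3)** The closed convex hull of a weakly precompact set is weakly precompact (Stegall; see the addendum of [18]).
- **(F4)** Let $C$ be a bounded, closed, convex and symmetric subset of a Banach space $E_0$. There are a Banach space $X$ and a bounded operator $T:X\to E_0$ such that $T^{**}$ is injective and $C\subset T(B_X)\subset 2^{n+1}C+2^{1-n}B_{E_0}$ for all $n\ge1$ [7, Lemma 1].

## 3 Failure of the inequality between directional derivatives

**Theorem 1** *Let $X$ be a separable Banach space containing an isomorphic copy of $C[0,1]$. There is a bounded, Lipschitz and weakly continuous function $f:X\to\mathbb R$ such that, for all $x,v\in X$ and $\lambda\in\mathbb R$,*

$$f(x+t_kv_k)=f(x)+\lambda t_k\quad\text{for some } t_k\to0^+ \text{ and } v_k\rightharpoonup v. \tag{5}$$

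*In particular, $d_w^-f\equiv d_w^-(-f)\equiv-\infty$. Such a function also exists on some separable Banach space containing no copy of $\ell_1$, and on some Banach space with a boundedly complete unconditional basis.*

The proof requires three lemmas on a single building block and two propositions.

Let $\Delta=\{0,1\}^{\mathbb N}$ and $Y=C(\Delta)$. A *cylinder* is a subset of $\Delta$ obtained by prescribing a finite initial segment. Two cylinders are either disjoint or nested. Fix a dense sequence $(\tau_i)$ in $\Delta$, put $\kappa(t)=(3+\tanh t)/2$, and define

$$\rho_m(y)=\kappa\big(\max_{i\le m}y(\tau_i)\big),\qquad \rho(y)=\kappa(\max y).$$

These functions are $1$-Lipschitz with values in $[1,2]$, and $\rho_m\uparrow\rho$ pointwise.

Put $N_m=2^{m+1}$ for $m\ge1$, so that $\sum_m1/N_m=1/2$. Let $Z$ be the space of arrays $z=(z_{m,i})_{m\ge1,\,1\le i\le N_m}$ such that

$$\sum_i z_{m,i}=0\ \text{ for all } m,\qquad \max_i|z_{m,i}|\to0.$$

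With the supremum norm, $Z$ is a closed subspace of $c_0$. We give $Y\times Z$ the maximum norm, and denote by $\sigma$ the topology generated by the functionals $y(\tau_i)$ and $z_{m,i}$.

Let $\zeta(m,i)\in Z$ equal $1$ at $(m,i)$, equal $-1/(N_m-1)$ elsewhere in row $m$, and vanish in the other rows. A sequence $(1_{D_k},\zeta_k)$ in $Y\times Z$ is *sliding* if the $D_k$ are pairwise disjoint cylinders and

$$\zeta_k=\sum_{M_k<m\le M_{k+1}}\zeta(m,i_m) \tag{6}$$

for some integers $1\le M_1<M_2<\cdots$ and some indices $i_m$. Here $1_D$ is the characteristic function of $D$. Sliding sequences are weakly null. A *selector* is a functional on $Z$ of the form

$$a(z)=\sum_{m\le M}\alpha_mz_{m,i_m},\qquad \alpha_m\ge0,\quad\sum_{m\le M}\alpha_m=1. \tag{7}$$

For a convergent real sequence $e=(e_m)$, set

$$\Gamma(e)=\int_0^1\inf_m\,(e_m+\theta2^{-m})\,d\theta .$$

The function $\Gamma$ is concave, nondecreasing and $1$-Lipschitz for the supremum norm. It satisfies $\Gamma(e+t)=\Gamma(e)+t$ for constants $t$. For $b=(y,z)\in Y\times Z$, put

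$$c_m(b)=\rho_m(y)+\max_iz_{m,i},\qquad G(b)=\Gamma(c(b)).$$

Since $c_m(b)\ge\rho_m(y)$ and $c_m(b)\to\rho(y)$, we have $1\le G\le2$. Also, $|G(b+(y',z'))-G(b)|\le\|y'\|+\|z'\|$.

**Lemma 1** *Let $e_m:Y\times Z\to\mathbb R$ be $\sigma$-continuous functions. Suppose that $e_m=c_m+d$ for all $m>M$, where $d$ is a constant. Then $b\mapsto\Gamma(e(b))$ is $\sigma$-continuous. In particular, so is $G$.*

*Proof* For $n>M$, let $I_n(b,\theta)=\min_{m\le n}(e_m(b)+\theta2^{-m})$. As $e_m(b)\ge\rho_n(y)+d$ for $m>n$,

$$\min\{I_n(b,\theta),\rho_n(y)+d\}\le\inf_m\,(e_m(b)+\theta2^{-m})\le I_n(b,\theta).$$

The integrals of both bounds are $\sigma$-continuous in $b$. They differ by at most $\max_iz_{n,i}+2^{-n}$, which tends to zero. Hence $\Gamma\circ e$ is both a supremum and an infimum of $\sigma$-continuous functions. ∎

Call $b=(y,z)$ *terminal* if there is $\theta_0\in[0,1[$ such that $c_m(b)+\theta_02^{-m}\ge\rho(y)$ for all $m$.

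**Lemma 2** *If $b$ is terminal, there are $\beta>0$, $t_k\to0^+$ and a sliding sequence such that*

$$G\big(b+t_k(1_{D_k},\zeta_k)\big)\ge G(b)+\beta t_k\qquad\text{for all }k.$$

*Proof* Choose $i_m$ with $z_{m,i_m}=\max_iz_{m,i}$, and a maximum point $\tau$ of $y$. Put $\mu=(1-\theta_0)/2$ and $M_1=1$.

Given $M_k$, let $t_k=\mu2^{-M_k}$. Since $\Delta$ has no isolated points, there is a cylinder $D_k$ that misses $\tau,D_1,\dots,D_{k-1}$ and on which $y>\max y-t_k/2$. Choose $M_{k+1}>M_k$ so that $D_k$ contains some $\tau_i$ with $i\le M_{k+1}$. Then

$$\rho_{M_{k+1}}(y+t_k1_{D_k})\ge\kappa(\max y+t_k/2)\ge\rho(y)+\beta_0t_k, \tag{8}$$

where $\beta_0\in\,]0,1]$ depends only on $y$.

Define $\zeta_k$ by (6) and put $b_k=b+t_k(1_{D_k},\zeta_k)$. We have $c(b_k)\ge c(b)$, so the integrand defining $G$ does not decrease for any $\theta$ when $b$ is replaced by $b_k$. For $\theta\in[\theta_0+\mu,1]$ we claim that

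$$c_m(b_k)+\theta2^{-m}\ge\rho(y)+\beta_0t_k\qquad\text{for all }m.$$

For $m\le M_k$, this follows from terminality and $\mu2^{-m}\ge t_k$. For $M_k<m\le M_{k+1}$, it follows from terminality and $c_m(b_k)\ge c_m(b)+t_k$. For $m>M_{k+1}$, it follows from (8).

The integrand at $b$ is at most $\rho(y)$, so the lemma holds with $\beta=\mu\beta_0$. ∎

At the other points we approximate $G$ from below by functions that are locally bounded below, up to a small error, by a selector in the variable $z$.

**Lemma 3** *Let $0<\delta\le1$. There are $\sigma$-continuous functions $H_n\le G$, selectors $a_n$, and numbers $\gamma_n\in\,]0,1/4]$ tending to zero, with the following properties.*

(i) *If $b$ is not terminal, then $H_n(b)>G(b)-\gamma_n$ for some $n$.*

(ii) *If $H_n(b)\ge G(b)-3\gamma_n$ and $b'=(y',z')$ satisfies $\|b'\|\le\gamma_n$, then*

$$H_n(b+b')-H_n(b)\ge a_n(z')-\delta\|z'\|-2\|y'\|.$$

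*Proof* Enumerate by $n\ge1$ all tuples $(M,(i_m)_{m\le M},\alpha,r)$, where $\alpha$ is a rational probability vector of length $M$ and $r\in\,]0,1]$ is rational. For the $n$th tuple, define $a_n$ by (7) and put

$$e_m(b)=\rho_m(y)+z_{m,i_m}\quad(m\le M),\qquad e_m(b)=c_m(b)\quad(m>M).$$

Let $\Omega$ be the finite set of sequences $\omega$ with $\omega_m=\pm1$ for $m\le M$ and $\omega_m=-1$ for $m>M$. Set

$$\Pi(e)=\max_{\omega\in\Omega}\big[\Gamma(e)+r\langle\alpha,\omega\rangle-\Gamma(e+r\omega)\big],$$

$$H_n(b)=\Gamma(e(b))-\frac{\delta}{4n}\,\Pi(e(b)),\qquad \gamma_n=\frac{\delta^2r}{24n}.$$

The function $\Pi$ is $2$-Lipschitz, and the choice $\omega\equiv-1$ shows that $\Pi\ge0$. As $e(b)\le c(b)$, we get $H_n\le G$. Lemma 1 shows that $H_n$ is $\sigma$-continuous.

(i) Let $b$ be nonterminal and write $c=c(b)$. For every $\theta<1$, the infimum of $c_m+\theta2^{-m}$ is smaller than the limit $\rho(y)$ of this sequence. These affine functions of $\theta$ have distinct slopes. Hence, for all but countably many $\theta$, the infimum is attained at a single index $m(\theta)$, with a positive gap to all other terms.

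Let $p_m$ be the measure of $\{\theta:m(\theta)=m\}$. Then $\sum_mp_m=1$, and dominated convergence gives

$$\lim_{r\to0^+}r^{-1}[\Gamma(c+r\omega)-\Gamma(c)]=\langle p,\omega\rangle$$

for every convergent sequence $\omega$. Choose $M$ and $\alpha$ with $\|\alpha-p\|_1<\delta/6$. Next choose the $i_m$ so that $e(b)=c$. Finally choose $r$ so small that $\Pi(c)<\delta r/6$. For this tuple, $H_n(b)>G(b)-\gamma_n$.

(ii) Write $e=e(b)$, $d=e(b+b')-e$ and $t=\|d\|_\infty$. The hypotheses give

$$\Pi(e)\le\delta r/2,\qquad t\le\|y'\|+\|z'\|\le r.$$

Replace the entries of $d$ beyond $M$ by $-t$. The resulting sequence lies below $d$ and belongs to $t\,\mathrm{conv}\,\Omega$. Monotonicity and concavity of $\Gamma$ therefore yield

$$\Gamma(e+d)\ge\Gamma(e)+\langle\alpha,d\rangle-\frac tr\,\Pi(e)\ge\Gamma(e)+\langle\alpha,d\rangle-\frac{\delta t}2 .$$

The term $\frac{\delta}{4n}\Pi$ changes by at most $\delta t/2$. Since $\langle\alpha,d\rangle\ge a_n(z')-\|y'\|$, assertion (ii) follows. ∎

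We now place one block at each node of the tree $\mathcal T$ of finite sequences of positive integers. For each $k\ge1$, apply Lemma 3 with $\delta_k=2^{-k-3}$, so that $\sum_k\delta_k=1/8$. If $s\in\mathcal T$ has length $k$ and last entry $n$, let $(H_s,a_s,\gamma_s)$ be the $n$th triple obtained for $\delta_k$. Put $\eta_\emptyset=1$, and $\eta_{s'}=\gamma_{s'}\eta_s$ when $s'$ is a child of $s$.

Let $x=(y_s(x),z_s(x))_{s\in\mathcal T}$ be a family in $Y\times Z$. If $\emptyset=s_0,s_1,\dots,s_k=s$ is the path to $s$, define

$$u_s(x)=\sum_{j=1}^ka_{s_j}\big(z_{s_{j-1}}(x)\big).$$

Let $E$ be the Banach space of all families for which

$$\|x\|=\sup_{s}\ \max\{\|y_s(x)\|,\|z_s(x)\|,|u_s(x)|\}<\infty .$$

The map $\iota_s:Y\times Z\to E$ that places a vector at the node $s$ is an isometry. The product of the topologies $\sigma$, again denoted by $\sigma$, is coarser than the weak topology of $E$. With $b_s(x)=(y_s(x),z_s(x)/\eta_s)$, put

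$$S_s(x)=\sum_{j=1}^k\eta_{s_{j-1}}H_{s_j}\big(b_{s_{j-1}}(x)\big)+\eta_sG(b_s(x)),\qquad V(x)=\sup_{s\in\mathcal T}S_s(x).$$

**Proposition 1** *The function $V$ is bounded, Lipschitz and $\sigma$-continuous on $E$. At each $x\in E$, one of the following holds.*

(A) *There are a node $s$, a sliding sequence, $\beta>0$ and $t_k\to0^+$ such that $h_k=\iota_s(1_{D_k},\eta_s\zeta_k)$ satisfies $V(x+t_kh_k)\ge V(x)+\beta t_k$.*

(B) *There is an infinite branch $(s_k)_{k\ge0}$ such that*

$$V(x+h)\ge V(x)+u_{s_k}(h)-\|h\|/8$$

*whenever $k\ge1$, $h\in\sum_{j<k}\iota_{s_j}(\{0\}\times Z)$ and $\|h\|\le\eta_{s_k}$.*

*Proof* **Step 1: continuity.** If $s'$ is a child of $s$, then

$$S_{s'}-S_s=\eta_s\,(H_{s'}-G)\circ b_s+\eta_{s'}\,G\circ b_{s'}. \tag{9}$$

Let $V_{s'}$ be the supremum of $S_{s''}$ as $s''$ ranges over $s'$ and its descendants. We sum (9) along paths and use $H_{s''}\le G\le2$ and $\gamma_{s''}\le1/4$. This gives

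$$V_{s'}\le S_s+\eta_s\,(H_{s'}-G)\circ b_s+3\eta_{s'}\le S_s+3\eta_{s'}. \tag{10}$$

In particular, $1\le V\le3$. For $0<\varepsilon\le1$, the nodes with $\eta_s\ge\varepsilon$ form a finite subtree. By (10), the maximum of $S_s$ over this subtree is within $3\varepsilon$ of $V$. Thus $V$ is a uniform limit of $\sigma$-continuous functions.

**Step 2: an optimal path.** Fix $x$ and start from $s_0=\emptyset$. Suppose that $V_{s_k}(x)=V(x)$. If $S_{s_k}(x)=V(x)$, we stop. Otherwise $V(x)$ is the supremum of $V_{s'}(x)$ over the children $s'$ of $s_k$. Since $\eta_{s'}\to0$ along these children, (10) shows that the supremum is attained at some child $s_{k+1}$. Applying (10) to it, we get

$$0\le V(x)-S_{s_k}(x)\le3\eta_{s_{k+1}},\qquad (H_{s_{k+1}}-G)(b_{s_k}(x))\ge-3\gamma_{s_{k+1}}. \tag{11}$$

Let $s_k$ lie on this path, and suppose that $k=0$ or $\|h\|\le\eta_{s_k}$. For $1\le j\le k$,

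$$\|b_{s_{j-1}}(h)\|\le\|h\|/\eta_{s_{j-1}}\le\gamma_{s_j}.$$

By (11), Lemma 3(ii) applies to each function $H_{s_j}$ occurring in $S_{s_k}$. We add these estimates and the Lipschitz estimate for $G$. Since $2\sum_j\eta_{s_j}<3$, the result is

$$S_{s_k}(x+h)-S_{s_k}(x)\ge u_{s_k}(h)-\frac{\|h\|}8-3\sup_s\|y_s(h)\|-\|z_{s_k}(h)\|. \tag{12}$$

**Step 3: the Lipschitz property.** Given $h\ne0$, let $k$ be the largest index on the path with $\|h\|\le\eta_{s_k}$, or $k=0$ if there is none. Either the path stops at $s_k$, or $\eta_{s_{k+1}}<\|h\|$. In both cases $S_{s_k}(x)\ge V(x)-3\|h\|$. By (12),

$$V(x+h)\ge S_{s_k}(x+h)\ge V(x)-9\|h\|.$$

As $x$ and $h$ are arbitrary, $V$ is $9$-Lipschitz.

**Step 4: the alternative.** Suppose that the path stops at $s$. Then $b_s(x)$ is terminal. Otherwise Lemma 3(i), (9) and $G\ge1$ would give a child $s'$ with $S_{s'}(x)>S_s(x)=V(x)$. The block at $s$ enters $S_s$ only through $\eta_sG\circ b_s$. Hence Lemma 2 and $V\ge S_s$ give (A).

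Suppose that the path is infinite, and let $k$ and $h$ be as in (B). For $n\ge k$, formula (9) shows that $S_{s_n}-S_{s_k}$ has the same value at $x$ and at $x+h$. So (12) gives

$$V(x+h)\ge S_{s_n}(x+h)\ge S_{s_n}(x)+u_{s_k}(h)-\|h\|/8.$$

By (11), $S_{s_n}(x)\to V(x)$, and (B) follows. ∎

We say that a function $g$ *rises weakly* at $x$ if there are $\beta>0$, $t_k\to0^+$ and $w_k\rightharpoonup0$ such that $g(x+t_kw_k)\ge g(x)+\beta t_k$ for all large $k$.

**Proposition 2** *Let $X$ be a Banach space and $T:X\to E$ a bounded operator with the following properties.*

(T1) *For every node $s$ and every sliding sequence, there are $w_k\rightharpoonup0$ in $X$ with $\|Tw_k-\iota_s(1_{D_k},\eta_s\zeta_k)\|\to0$.*

(T2) *For every infinite branch $(s_k)$, there is a weakly Cauchy sequence $(w_k)_{k\ge1}$ in $X$ such that $Tw_k\to0$ for $\sigma$ and*

$$Tw_k\in\sum_{j<k}\iota_{s_j}(\{0\}\times Z),\qquad\|Tw_k\|\le1,\qquad u_{s_k}(Tw_k)\ge1/2.$$

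*Then $g=V\circ T$ is bounded, Lipschitz and weakly continuous, and it rises weakly at every point.*

*Proof* Only the last assertion needs an argument. If (A) holds at $Tx$, it follows from (T1) and the Lipschitz property of $V$.

If (B) holds at $Tx$, take $(w_k)$ from (T2) and put $t_k=\eta_{s_k}$. Then $g(x+t_kw_k)\ge g(x)+3t_k/8$. Since $V$ is $\sigma$-continuous, there is $l(k)>k$ with

$$g\big(x+t_k(w_k-w_{l(k)})\big)\ge g(x)+t_k/4.$$

Finally, $w_k-w_{l(k)}\rightharpoonup0$ because $(w_k)$ is weakly Cauchy. ∎

*Proof (Theorem 1)* In the first three steps we obtain a function $g$ as in Proposition 2 on three different spaces.

**Step 1: a space of continuous functions.** Let $K=\prod_{s\in\mathcal T,\,m\ge1}\{1,\dots,N_m\}$, with coordinates $\xi_{s,m}$. Give it the product $\mathbb P$ of the uniform probabilities, with expectation $\mathbb E$. We define probability densities in the manner of Riesz products. Put $\phi_\emptyset=1$. If $s'$ is a child of $s$ and $a_{s'}$ is given by (7), put

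$$\phi_{s'}=\phi_s\sum_{m\le M}\alpha_mN_m1_{\{\xi_{s,m}=i_m\}}.$$

Thus $\phi_s$ depends only on coordinates attached to strict ancestors of $s$.

Let $Q$ be the disjoint union of $K$ and $\Delta$. Choose pairwise disjoint cylinders $\Delta_s\subset\Delta$, $s\in\mathcal T$, and identify each of them with $\Delta$. For $w\in C(Q)$, define $Tw$ by

$$y_s(Tw)=w|_{\Delta_s},\qquad z_s(Tw)_{m,i}=\mathbb E\big[w\,\phi_s\,(N_m1_{\{\xi_{s,m}=i\}}-1)\big].$$

Each entry of $z_s(Tw)$ is a difference of two averages of $w$, and each row has sum zero. Row $m$ vanishes if $w|_K$ does not depend on $\xi_{s,m}$. Functions of finitely many coordinates are dense in $C(K)$, so $z_s(Tw)\in Z$. The sum defining $u_s$ telescopes to

$$u_s(Tw)=\mathbb E[w\phi_s]-\mathbb E[w].$$

Hence $T:C(Q)\to E$ has norm at most $2$, and $\|Tw\|\le1$ when $0\le w\le1$.

To check (T1), fix $s$ and a sliding sequence. Put

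$$F_k=\bigcup_{M_k<m\le M_{k+1}}\{\xi_{s,m}=i_m\},\qquad F_k'=F_k\setminus\bigcup_{j<k}F_j,\qquad q_k=1-\mathbb P\Big(\bigcup_{j<k}F_j\Big).$$

Then $q_k\ge1/2$ and $\mathbb P(F_k)\to0$. By independence, $\chi_k=q_k^{-1}1_{F_k'}$ has mean $\mathbb P(F_k)$, and

$$z_s(T\chi_k)_{m,i}=\mathbb E[\chi_k\mid\xi_{s,m}=i]-\mathbb P(F_k).$$

The conditional expectation equals $1$ if $M_k<m\le M_{k+1}$ and $i=i_m$. In all other cases it lies in $[0,2\mathbb P(F_k)]$. Therefore $\|z_s(T\chi_k)-\zeta_k\|\to0$, while all other components of $T\chi_k$ vanish. Regard $D_k$ as a subset of $\Delta_s$. The functions

$$w_k=1_{D_k}+\eta_sq_k^{-1}1_{F_k'} \tag{13}$$

are uniformly bounded and disjointly supported, so they satisfy (T1).

To check (T2), fix a branch $(s_k)$. Write $a_{s_k}$ in the form (7), and put

$$A_k=\bigcup_{m\le M}\{\xi_{s_{k-1},m}=i_m\},\qquad B_k=A_1\cap\dots\cap A_k,\qquad w_k=1_{B_k}.$$

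The sequence $(w_k)$ is decreasing, hence weakly Cauchy. The $A_k$ are independent, so $\mathbb P(B_k)\le2^{-k}$. Consequently $Tw_k\to0$ for $\sigma$. The function $w_k$ vanishes on $\Delta$, and on $K$ it depends only on coordinates attached to $s_0,\dots,s_{k-1}$. So $Tw_k$ lies in the required subspace. Finally, $\phi_{s_k}$ vanishes outside $B_k$, which gives $u_{s_k}(Tw_k)=1-\mathbb P(B_k)\ge1/2$.

**Step 2: a space without $\ell_1$.** Let $W\subset E$ consist of all $\iota_s(1_D,z)$, where $s\in\mathcal T$, $z\in B_Z$, and $D$ is a cylinder or is empty. We show that $W$ is weakly precompact.

Consider a sequence $h_n=\iota_{s^n}(1_{D_n},z^n)$. Suppose first that one node occurs infinitely often. By Ramsey's theorem and a diagonal argument, there is a subsequence at this node along which $1_{D_n}$ and $z^n$ converge pointwise. It is weakly Cauchy.

Otherwise, by Ramsey's theorem, we may assume that the nodes $s^n$ are pairwise incomparable or strictly increase along a branch. It suffices to bound

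$$\sum_n|\varphi(h_{n+1}-h_n)| \tag{14}$$

uniformly over the functionals $\varphi$ that define the norm of $E$, namely the coordinates of the blocks and the $u_s$. Indeed, the finite sums $\sum_n\pm(h_{n+1}-h_n)$ are then uniformly bounded, so (14) is finite for every $\varphi\in E^*$.

Each block coordinate is nonzero on at most one $h_n$. If the nodes are incomparable, the same is true of each $u_s$. If they increase along a branch, let $\lambda_n=a_{s'}(z^n)$, where $s'$ is the child of $s^n$ on that branch. Pass to a subsequence with $\sum_n|\lambda_{n+1}-\lambda_n|<\infty$. For every $s$ there is $n_0$ such that

$$u_s(h_n)=\lambda_n\ \ (n<n_0),\qquad |u_s(h_{n_0})|\le1,\qquad u_s(h_n)=0\ \ (n>n_0).$$

This bounds (14), and so $W$ is weakly precompact.

Let $E_0$ be the closed span of $W$, which is separable. Apply (F4) to $C=\overline{\mathrm{conv}}(W\cup-W)$, obtaining $T:X\to E_0$. By (F3) and a diagonal argument, $T(B_X)$ is weakly precompact.

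Since $T^{**}$ is injective, $T^*$ has norm dense range. Hence a bounded sequence in $X$ is weakly Cauchy, or weakly null, as soon as its image is. It follows that $B_X$ is weakly precompact, so $X$ contains no copy of $\ell_1$. Also, $T$ is a weak homeomorphism of $B_X$ onto a separable set, so $X$ is separable.

As $W\subset T(B_X)$, property (T1) is obtained by lifting the weakly null sequence $\iota_s(1_{D_k},\eta_s\zeta_k)$. For (T2), write $a_{s_k}$ in the form (7) and lift

$$h_k=\iota_{s_{k-1}}\Big(0,\sum_{m\le M}\zeta(m,i_m)\Big).$$

Here $\|h_k\|=u_{s_k}(h_k)=1$ and $h_k\to0$ for $\sigma$. The sequence is weakly Cauchy by the computation above, with $\lambda_k=1$ for all $k$.

**Step 3: a space with an unconditional basis.** We use a norm modelled on that of the James tree space [11]. Let $\mathcal C$ be the countable family of nonempty clopen subsets of $Q$. For finitely supported $\mu=(\mu_A)_{A\in\mathcal C}$, put

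$$\|\mu\|=\sup\Big(\sum_i\Big(\sum_{A\in\mathcal F_i}|\mu_A|\Big)^2\Big)^{1/2}.$$

The supremum is over finite collections of pairwise disjoint subfamilies $\mathcal F_i\subset\mathcal C$ such that the members of each $\mathcal F_i$ have a common point. Let $X$ be the completion.

The unit vectors $\mathbf e_A$ form an unconditional basis. For disjointly supported vectors, $\|\mu+\mu'\|^2\ge\|\mu\|^2+\|\mu'\|^2$, so the basis is boundedly complete. The formula $J\mathbf e_A=1_A$ defines an operator $J:X\to C(Q)$ of norm one. If the sets $A_k\in\mathcal C$ are pairwise disjoint, then $(\mathbf e_{A_k})$ is isometrically the basis of $\ell_2$, and hence weakly null.

The function $g$ of Step 1 rises weakly at each point along a sequence of the form (13) or of the form $1_{B_k\setminus B_{l(k)}}$. In the second case the sets are pairwise disjoint along a subsequence. Both kinds of sequence are thus images under $J$ of weakly null sequences. So $g\circ J$ rises weakly everywhere.

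**Step 4: conclusion.** For each of the three spaces $X$ and its function $g$, define $f(x,x')=g(x)-g(x')$ on $X\times X$. This function is bounded, Lipschitz and weakly continuous, and both $f$ and $-f$ rise weakly everywhere.

The properties required of the spaces in Steps 2 and 3 pass to their squares. By (F1), $C(Q)\times C(Q)$ is isomorphic to $C[0,1]$. By (F2), composition with a projection then gives such a function on every separable space containing $C[0,1]$.

It remains to prove (5). Let $L$ be a Lipschitz constant of $f$, and suppose that $f(x+t_kw_k)\ge f(x)+\beta t_k$ with $w_k\rightharpoonup0$. For $N>0$, the difference quotient with step $t_k/N$ and direction $v+Nw_k$ is at least $N\beta-L\|v\|$. This exceeds $\lambda$ when $N$ is large.

Applying the same argument to $-f$ gives a second sequence of steps and directions, with quotients below $\lambda$. On the segment joining the $k$th pairs of the two sequences, the quotient takes the value $\lambda$. The steps so obtained tend to zero, and the directions converge weakly to $v$. ∎

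We turn to the consequences for the results of [6].

**Corollary 1** *Let $X$ and $f$ be as in Theorem 1.*

(i) *Inequality (2) fails at every $(\bar x,\bar v)$.*

(ii) *The conclusion of the mean value inequality [6, Proposition 1] fails for every base point and every nonempty closed convex set.*

(iii) *The set $S=\operatorname{epi}f$ is weakly closed, and $T_B^w(S;p)=X\times\mathbb R$ for every $p\in S$. Inclusion (3) fails at every boundary point of $S$.*

*Proof* The left side of (2) is finite by (4), and the right side is $-\infty$. The mean value inequality asserts finite lower bounds for $d_w^-f$ at certain points, which is impossible.

The equality in (iii) is clear at interior points and follows from (5) at boundary points. If $(x,f(x))+t(v,\lambda)\in S$ with $t>0$, then $\lambda\ge-L\|v\|$. Hence $(0,-1)\notin T_C(S;(x,f(x)))$. ∎

On an Asplund space, every proper lsc function has Fréchet subgradients on a dense subset of its domain [9]. The second part of the next corollary contrasts with this.

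**Corollary 2** (i) *Let $Q$ be a compact metric space. Inequality (2) holds for all weakly continuous Lipschitz functions on $C(Q)$ if and only if $Q$ is countable.*

(ii) *Every separable Banach space containing $\ell_1$ carries a weakly continuous Lipschitz function that has no Fréchet subgradient and no Fréchet supergradient at any point.*

*Proof* (i) If $Q$ is countable, then $C(Q)$ has separable dual and [6, Theorem 3] applies. Otherwise use (F1) and Corollary 1.

(ii) By (F2), there is a bounded surjection $P:X\to C[0,1]$. Take $f$ on $C[0,1]$ from Theorem 1. A Fréchet subgradient of $f\circ P$ at $x$ vanishes on $\ker P$, so it has the form $y^*\circ P$. By the open mapping theorem, $y^*$ is a Fréchet subgradient of $f$ at $Px$. This forces $d_w^-f(Px;0)\ge0$, a contradiction. The same argument applies to $-f$. ∎

## 4 Classes of functions for which equality holds

In this section the Banach space is arbitrary. A function is *weakly uniformly continuous* on $U$ if, for each $\varepsilon>0$, there is a weak neighborhood $O$ of zero such that $|f(x)-f(x')|\le\varepsilon$ whenever $x,x'\in U$ and $x-x'\in O$. The truncation in part (a) below is analogous to the bounded weak tangency condition of viability theory [5].

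**Theorem 2** *Let $X$ be a Banach space, let $f$ be Lipschitz on an open ball $U$ centered at $\bar x$, and let $\bar v\in X$.*

(a) *If $f|_U$ is weakly lsc, then for every $R>0$*

$$d^\uparrow f(\bar x;\bar v)=\limsup_{x\to_f\bar x}\ \inf_{v\to\bar v}d^-_{w,R}f(x;v).$$

(b) *If $f$ is weakly uniformly continuous on $U$, then equality holds in (2).*

We first prove a perturbation lemma. Its second part uses the iteration scheme of Borwein and Preiss [3], with seminorms of finite rank.

**Lemma 4** *Let $\psi$ be Lipschitz on $B=rB_X$, where $r>0$.*

(a) *If $\psi$ is weakly lsc and $\varepsilon>0$, there is $h$ with $\|h\|\le r/2$ such that $d^-_{w,R}\psi(h;0)\ge-\varepsilon R$ for all $R>0$.*

(b) *If $\psi$ is weakly uniformly continuous, there is $h$ with $\|h\|\le r/2$ such that $d_w^-\psi(h;0)\ge0$.*

*Proof (Lemma)* (a) There is a weakly continuous seminorm $q$ such that $\psi\ge\psi(0)-\varepsilon r/2$ on $B\cap\{q\le1\}$. As $\psi$ is bounded, multiplying $q$ by a large constant gives $\psi+q\ge\psi(0)-\varepsilon r/2$ on $B$. Ekeland's principle [8], applied to $\psi+q$, yields $h$ with $\|h\|\le r/2$ and

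$$\psi(h')\ge\psi(h)-q(h'-h)-\varepsilon\|h'-h\|\qquad(h'\in B).$$

Since $q$ tends to zero along weakly null sequences, (a) follows.

(b) Put $r_n=2^{-n-2}r$ for $n\ge0$. Choose summable $\varepsilon_n>0$ with $\psi(0)<\inf_B\psi+\varepsilon_0r_0$. Starting from $\psi_0=\psi$ and $h_0=0$, we construct weakly uniformly continuous functions $\psi_n$ and points $h_n$ such that

$$\psi_n(h_n)<\inf_B\psi_n+\varepsilon_nr_n,\qquad\|h_{n+1}-h_n\|<r_n. \tag{15}$$

Given $\psi_n$ and $h_n$, let $\mu=\inf_B(\psi_n+\varepsilon_n\|\cdot-h_n\|)$ and $\eta=\varepsilon_{n+1}r_{n+1}/2$. Since $\mu\le\psi_n(h_n)$, we can choose $h_{n+1}\in B$ with

$$\psi_n(h_{n+1})+\varepsilon_n\|h_{n+1}-h_n\|<\min\{\mu+\eta,\ \inf_B\psi_n+\varepsilon_nr_n\}.$$

This gives $\|h_{n+1}-h_n\|<r_n$. Take a closed subspace $X_n$ of finite codimension such that $|\psi_n(h')-\psi_n(h'')|\le\eta$ whenever $h',h''\in B$ and $h'-h''\in X_n$. Put

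$$q_n=\varepsilon_n\operatorname{dist}(\cdot,X_n),\qquad\psi_{n+1}=\psi_n+q_n(\cdot-h_n).$$

Let $h'\in B$ and $d=\operatorname{dist}(h'-h_n,X_n)$. If $d\ge r_n$, then $\psi_{n+1}(h')>\mu$. If $d<r_n$, there are points $h''\in h'+X_n$ with $\|h''-h_n\|$ less than $r_n$ and arbitrarily close to $d$. They lie in $B$, so $\psi_{n+1}(h')\ge\mu-\eta$. As $\psi_{n+1}(h_{n+1})<\mu+\eta$, the first inequality in (15) holds for $n+1$.

The points $h_n$ converge to some $h$ with $\|h\|\le r/2$. The functions $\psi_n$ converge uniformly on $B$, and by (15) their limit is minimal at $h$. Hence

$$\psi(h')\ge\psi(h)-\sum_nq_n(h'-h)\qquad(h'\in B).$$

Each $q_n$ is weakly continuous and $q_n\le\varepsilon_n\|\cdot\|$. So $\sum_nq_n$ tends to zero along weakly null sequences, and (b) follows. ∎

*Proof (Theorem 2)* Let $D$ denote $d^-_{w,R}f$ in case (a) and $d_w^-f$ in case (b). Let $L$ be a Lipschitz constant of $f$ on $U$. Translating the sequences of directions shows that $D(x;v)\le D(x;v')+L\|v-v'\|$ for $x\in U$. The mixed limit therefore equals $\limsup_{x\to\bar x}D(x;\bar v)$, which is at most $d^\uparrow f(\bar x;\bar v)$ by (4).

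Conversely, let $\alpha<d^\uparrow f(\bar x;\bar v)$, and let $U'\subset U$ be any open ball centered at $\bar x$. By (4), there is a segment $[a,a+\ell\bar v]\subset U'$, with $\ell>0$, such that $f(a+\ell\bar v)-f(a)>\alpha\ell$. Put

$$\Phi(t,h)=f(a+t\bar v+h)-\alpha t,\qquad\psi(h)=\min_{0\le t\le\ell}\Phi(t,h).$$

Choose $r>0$ so small that $[a,a+\ell\bar v]+rB_X\subset U'$ and $\Phi(\ell,h)>\Phi(0,h)$ for $\|h\|\le r$. On $rB_X$ the function $\psi$ is Lipschitz. In case (a) it is weakly lsc, by compactness of $[0,\ell]$. In case (b) it is weakly uniformly continuous.

Take $h$ from Lemma 4, and $t<\ell$ with $\Phi(t,h)=\psi(h)$. Let $x=a+t\bar v+h\in U'$. If $t_k\to0^+$ and $v_k\rightharpoonup\bar v$, then for large $k$

$$\begin{aligned}f(x+t_kv_k)-f(x)-\alpha t_k&=\Phi\big(t+t_k,\,h+t_k(v_k-\bar v)\big)-\Phi(t,h)\\&\ge\psi\big(h+t_k(v_k-\bar v)\big)-\psi(h).\end{aligned}$$

Thus $D(x;\bar v)\ge\alpha-\varepsilon R$ in case (a), and $D(x;\bar v)\ge\alpha$ in case (b). Since $\alpha$, $\varepsilon$ and $U'$ are arbitrary, the theorem follows. ∎

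*Remark 1* For the function of Theorem 1, the mixed limit of $d^-_{w,R}f$ equals $d^\uparrow f$ for every $R$, while that of $\inf_Rd^-_{w,R}f$ is $-\infty$. So the truncation cannot be removed from (a), and weak uniform continuity cannot be relaxed to weak continuity in (b). The function $-\max x$ on $C[0,1]$ shows that (a) fails without weak lower semicontinuity.

*Remark 2* Theorem 1 does not extend to all separable non-Asplund spaces. In $\ell_1$, weakly convergent sequences converge in norm, so (2) reduces to (1). We do not characterize the Banach spaces in which (2) holds for all weakly continuous Lipschitz functions.
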